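# How Much Does the Shape of Microstructure Noise Reveal about Aggregate Liquidity Risk? An Exact Model-Free Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Mykland measure aggregate liquidity risk by the quadratic variation of the conditional variance of microstructure noise, in a model that leaves the rest of the noise law free. We find the exact local asymptotic minimax risk for this quantity, and we construct an estimator that attains it without knowing the noise law. The rate is $n^{1/4}$. The constant is the average of a moment bound and a Fisher information bound, less an explicit price–liquidity term. In particular, the shape of the noise can reduce the variance, but never by more than one half. The reason is an asymmetry in time: any feature of past observations may be used without causing bias, whereas future observations may enter only through the moments assumed to be semimartingales. The same theorem gives the efficiency bound for integrated volatility under conditionally centered noise. Even for Gaussian noise, this bound falls below the familiar $8\int\sigma_t^3\sqrt{g_t}\,dt$ when liquidity is correlated with the price.

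**Keywords**: Microstructure, Liquidity, Markov Kernel, Local Asymptotic Minimaxity, Stable Central Limit Theorems, Linear-Quadratic Control

**JEL classification**: C13, C14, C58

## 1 Introduction

A transaction price is one draw from a distribution that moves during the day. Its mean $Z_t$ is the latent price, and its variance $g_t$ measures illiquidity. Chen and Mykland (2017, Section 6) proposed the quadratic variation $[g,g]$ as a measure of aggregate liquidity risk. They assume that $Z$ and $g$ are Itô processes and impose no dynamics on the rest of the distribution, which we call its *shape*. Their estimator uses squared returns, and its unbiased central limit theorem has a rate slower than $n^{1/5}$.

Can the shape help to estimate $[g,g]$? One might expect that it cannot, because it is free to vary. One might instead expect that it can be learned, so that Fisher information replaces the moments of the noise, as in adaptive estimation. We show that the answer lies between the two.

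Our contributions are threefold: *i)* we construct an estimator that uses the shape, with a feasible stable central limit theorem at rate $n^{1/4}$; *ii)* we prove that its variance is the local minimax bound at hidden diffusion models, allowing stochastic volatility, leverage and non-Gaussian noise; *iii)* we show that the gain from the shape is at most a factor of two.

### 1.1 Literature review

Noise given by a Markov kernel goes back to Li and Mykland (2007) and Jacod et al. (2009). For integrated volatility under Gaussian noise, the efficiency bound is due to Gloter and Jacod (2001) and Reiß (2011). Jacod and Mykland (2015), Altmeyer and Bibinger (2015) and Clinet and Potiron (2018) approach or attain that variance in more general models.

The closest result is that of Bibinger, Hautsch, Malec and Reiß (2014). For a vector martingale with spot covariance $\Sigma$ in Gaussian noise of covariance $\eta^2I$, they obtain the efficient variance $8\eta\int\Sigma_{jj}(\Sigma^{1/2})_{jj}\,dt$ for the $j$-th quadratic variation. Correlated coordinates therefore help. Our moment bound is their formula applied to $(Y,Y^2)$. In their problem every coordinate is known to be a martingale. In ours only two of infinitely many are, and this changes both the bound and the estimator.

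Nonlinear transformations of prices are used by Mykland and Zhang (2016) and Bibinger, Jirak and Reiß (2016), under additional structure on the noise. Vetter (2015) obtains the rate $n^{1/4}$ for the related problem of volatility of volatility. Zhang and Xiao (2026) prove local asymptotic normality for a parametric volatility model with non-Gaussian noise in a long-span setting. We know of no efficiency bound for $[g,g]$, nor of one that accounts for a freely varying noise law.

We borrow several ideas. Lemma 1 is a noisy form of the replication of a variance swap (Neuberger, 1994). Pairing arbitrary past instruments with forward-filtered data recalls Hayashi and Sims (1983). The optimization uses the separation principle (Wonham, 1968). The lower bound uses the van Trees inequality (Gill and Levit, 1995), after revealing the hidden state at the ends of blocks as in Gloter and Gobet (2008).

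### 1.2 Structure of this paper

Section 2 gives the model. Section 3 constructs the estimator, and Section 4 states its optimality. Section 5 discusses examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 The model and assumptions

### 2.1 Model setup

A latent filtered space, with filtration $(\mathcal F^{(0)}_t)_{t\le1}$, carries a $d$-dimensional Brownian motion $W$ and a progressively measurable family of probability measures $Q_t$ on $\mathbb R$. Given $\mathcal F^{(0)}_1$, the observations $Y_1,\dots,Y_n$ are independent with $Y_i\sim Q_{i/n}$. Put $\mathcal G_t=\mathcal F^{(0)}_t\vee\sigma(Y_i:i\le nt)$. Then $W$ is also a $\mathcal G$-Brownian motion.

Fix $p\ge1$, let $\varphi(y)=(y,\dots,y^p)^\top$, and suppose that $m_t=Q_t\varphi$ satisfies
$$dm_t=b_t\,dt+\sigma_t\,dW_t .$$
For a polynomial $\psi$, define
$$\Sigma_t=\sigma_t\sigma_t^\top,\qquad N_t=\operatorname{Cov}_{Q_t}(\varphi),\qquad v_t=\nabla\psi(m_t),\qquad S_t=v_tv_t^\top .$$
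The target is
$$\Theta=[\psi(m),\psi(m)]_1=\int_0^1v_t^\top\Sigma_tv_t\,dt .$$
Aggregate liquidity risk is the case $p=2$, $\psi(m)=m_2-m_1^2$. Integrated volatility under conditionally centered noise is the case $p=1$, $\psi(m)=m$.

### 2.2 Notation

Write $\varepsilon=n^{-1/4}$, $\tau=n^{-1/2}$, $\delta=1/\log n$ and $|z|_A^2=z^\top Az$.

We describe the shape through the features
$$\boldsymbol\varphi(y)=(y,\dots,y^p,\tanh y,\dots,\tanh^{r-p}y)^\top,$$
where either $r=p$ or $r=r_n:=p+\lceil\log\log n\rceil$. Bold letters refer to all $r$ features. The corresponding plain letter is the first $p$ coordinates, or the leading $p\times p$ block. The matrix $\mathbf E$ extracts the first $p$ coordinates.

We write $X_n=O_*(a_n)$ if there is an $A$ such that $\|X_n\|_q\le C_qa_n(\log n)^A$ for every $q<\infty$. We write $X_n=o_*(a_n)$ if such bounds hold for every negative $A$ too. The bounds are uniform in time indices, block indices and the models under discussion. Hölder's inequality gives $O_*(a_n)\,o_*(a_n')=o_*(a_na_n')$. By interpolation, a variable that is $O_*(a_n)$ and has $L^1$ norm $O(a_nn^{-c})$, $c>0$, is $o_*(a_n)$.

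### 2.3 Assumptions

The model may depend on $n$, with constants that do not.

**Assumption 1. Itô moments.** The variables $Y_i$, $b_t$ and $\sigma_t$ are bounded in every $L^q$. For $|t-s|\le3n^{-1/3}$, both $b_t-b_s$ and $\sigma_t-\sigma_s$ are $O_*(n^{-1/6})$.

The last condition holds if the coefficients are $\frac12$-Hölder in every $L^q$. Assumption 1 places no dynamics on the shape. The next assumption describes the models at which we compute the variance.

**Assumption 2. Nearly regular shape.** We have $Q_t\boldsymbol\varphi=\mathbf m_t+\boldsymbol\rho_t$, where $d\mathbf m=\mathbf b\,dt+\boldsymbol\sigma\,dW$, $\rho=0$ and $\boldsymbol\rho_t=o_*(\varepsilon)$. For some $\kappa$ and every $q$, $\|\mathbf b_t\|_q+\|\boldsymbol\sigma_t\|_q\le C_qr^\kappa$. For $|t-s|\le3n^{-1/3}$, the increments of $\mathbf b$, $\boldsymbol\sigma$ and $\mathbf N=\operatorname{Cov}_{Q}(\boldsymbol\varphi)$ are $O_*(n^{-1/6})$.

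Put $\boldsymbol\Sigma=\boldsymbol\sigma\boldsymbol\sigma^\top$. A *fixed model* is one in which $Q$ does not depend on $n$ and $\boldsymbol\rho=0$.

## 3 Estimating aggregate liquidity risk

### 3.1 Prelude: the past is free

**Lemma 1.** *Let $z_i=\mu_i+\xi_i$ and $\gamma_i$ be any vectors in $\mathbb R^p$. Let $S$ be symmetric and $J$ antisymmetric. Define $\Psi_0=0$, $\Psi_i=\Psi_{i-1}+\tau(\gamma_i-Jz_i)$ and $x_i=S\mu_i-\Psi_i$. Then, with $\Delta_i\mu=\mu_i-\mu_{i-1}$,*
$$2\tau\sum_{i=1}^K\gamma_i^\top z_i+\big[\mu^\top S\mu-2\mu^\top\Psi\big]_0^K=\sum_{i=1}^K\Big\{\Delta_i\mu^\top S\Delta_i\mu+2x_{i-1}^\top\Delta_i\mu+2\tau(\gamma_i-J\mu_i)^\top\xi_i\Big\}.\tag{1}$$

*Proof.* Antisymmetry gives $\tau\gamma_i^\top z_i=\mu_i^\top\Delta_i\Psi+\tau(\gamma_i-J\mu_i)^\top\xi_i$. Now sum by parts in $\mu^\top\Psi$ and $\mu^\top S\mu$. ∎

Suppose $\mu$ is a martingale and $\xi$ is conditionally centered noise. The last two terms in (1) then have mean zero for *every* square-integrable predictable $\gamma$. So $\gamma$ may use the shape without introducing bias. Minimizing the variance is a linear-quadratic control problem, with a filtering cost and a control cost. The shape can reduce only the filtering cost.

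### 3.2 The asymptotic variance

For positive definite matrices, let $A\#B=B^{1/2}(B^{-1/2}AB^{-1/2})^{1/2}B^{1/2}$ be the geometric mean (Pusz and Woronowicz, 1975). It is the positive solution of $XB^{-1}X=A$. Suppressing $t$, define in a fixed model
$$\Gamma=\Sigma\#N,\qquad P=\lim_{r\to\infty,\ \delta\downarrow0}\mathbf E\big\{(\boldsymbol\Sigma+\delta I)\#(\mathbf N+\delta I)\big\}\mathbf E^\top .$$
These are the scaled Kalman–Bucy error covariances for tracking $m$: $\Gamma$ from past values of $\varphi(Y)$, and $P$ from all features of the past. Define
$$\mathcal V(J)=4\operatorname{tr}\big\{(\Gamma+P)(S\Sigma S+J^\top NJ)\big\}+8\operatorname{tr}(\Gamma SPJ^\top),\qquad V=\min_{J^\top=-J}\mathcal V(J),\tag{2}$$
and the *moment bound*
$$V^0=8\,(v^\top\Sigma v)(v^\top\Gamma v).$$

**Proposition 1.** *Suppose $\Sigma,N>0$. The limit $P$ exists, $0\le P\le\Gamma$, and*
$$\tfrac12V^0\le V\le V^0 .$$
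*Moreover, $V=V^0$ if $P=\Gamma$, and $V=V^0/2$ if $P=0$. For aggregate liquidity risk, in the coordinates $(Z,g)$,*
$$V=4\Sigma_{gg}(\Gamma_{gg}+P_{gg})-\frac{4(\Gamma_{Zg}P_{gg}-\Gamma_{gg}P_{Zg})^2}{\operatorname{tr}\{\operatorname{adj}(N)(\Gamma+P)\}}.\tag{3}$$

In (3), $\Sigma$ is the spot covariance of $(Z,g)$, and $N$ is the covariance of $(y-Z,(y-Z)^2)$ under $Q$.

### 3.3 The estimator

Let $K=\lfloor n^{2/3}\rfloor$, $h=K/n$ and $l=\lceil\sqrt n\rceil$. Block $k$ consists of the observations $kK+1,\dots,kK+K$. For $1\le k\le\lfloor n/K\rfloor-2$, carry out three steps.

**Pilot estimates.** From the values of $\boldsymbol\varphi(Y)$ in the preceding block, compute:

- $\bar{\mathbf m}$, the mean of the last $l$ values;
- $\hat{\mathbf N}$, half the average outer square of the first differences;
- $\hat{\boldsymbol\Sigma}$, equal to $3n/(2l')$ times the average outer square of the differences between means over consecutive windows of length $l'=\lfloor n^{7/12}\rfloor$.

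The last is a local matrix version of the Chen–Mykland estimator. Replace either matrix by zero if its operator norm exceeds $1/\delta$. Then add $\delta I$ to both.

**Gains.** Put $S=\nabla\psi(\bar m)\nabla\psi(\bar m)^\top$ and
$$\hat{\mathbf P}=\hat{\boldsymbol\Sigma}\#\hat{\mathbf N},\qquad\hat\Gamma=\hat\Sigma\#\hat N,\qquad\mathbf H=\hat{\mathbf P}\hat{\mathbf N}^{-1},\qquad\Lambda=\hat N^{-1}\hat\Gamma .$$
Let $J$ minimize (2) at these estimates, and let $\hat V_k$ be the minimum.

**Recursion.** Put $\mathbf z_i=\boldsymbol\varphi(Y_{kK+i})-\bar{\mathbf m}$. Starting from $\hat{\boldsymbol\mu}_0=0$ and $\Psi_0=0$, compute
$$\begin{aligned}
\gamma_i&=J\hat\mu_{i-1}+\Lambda(S\hat\mu_{i-1}-\Psi_{i-1}),\\
\Psi_i&=\Psi_{i-1}+\tau(\gamma_i-Jz_i),\\
\hat{\boldsymbol\mu}_i&=\hat{\boldsymbol\mu}_{i-1}+\tau\mathbf H(\mathbf z_i-\hat{\boldsymbol\mu}_{i-1}).
\end{aligned}$$
With the forward averages $\check z_i=l^{-1}\sum_{j=1}^lz_{i+j}$, the block contributes
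$$\hat\Theta_k=2\tau\sum_{i=1}^K\gamma_i^\top z_i+\big[\check z^\top S\check z-2\check z^\top\Psi\big]_0^K .$$

Let $\hat\Theta^{(r)}=\sum_k\hat\Theta_k$ and $\hat V=h\sum_k\hat V_k$. The estimator $\hat\Theta^{(p)}$ ignores the shape. Our final estimator $\hat\Theta$ is the projection of $\hat\Theta^{(r_n)}$ onto the interval
$$\hat\Theta^{(p)}\pm\varepsilon(\log n)^{\log\log n}.$$
The projection is a safeguard against very irregular shapes.

**Theorem 1.**

*(a) Under Assumption 1 alone, $\mathbb E(\hat\Theta-\Theta)^2\le n^{-1/2+o(1)}$.*

*(b) Consider a fixed model satisfying Assumptions 1 and 2 with $r=r_n$, and with $\Sigma_t,N_t>0$ almost everywhere. Then, stably with respect to $\mathcal F_1^{(0)}$,*
$$n^{1/4}(\hat\Theta-\Theta)\overset{\mathcal L-s}{\longrightarrow}\mathcal{MN}\Big(0,\int_0^1V_t\,dt\Big).$$
*Also $\sqrt n\,\mathbb E(\hat\Theta-\Theta)^2\to\mathbb E\int_0^1V_t\,dt$, and $\hat V\to\int_0^1V_t\,dt$ in probability.*

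*(c) Part (b) holds for $\hat\Theta^{(p)}$ with $V^0$ in place of $V$. Assumption 2 is then needed only with $r=p$.*

## 4 The efficiency bound

We establish optimality around models of the following kind. The estimator knows none of their ingredients.

**Assumption 3. Hidden diffusion.** We have $Q_t=R_{\theta_t}$, where $\theta_0$ is deterministic and
$$d\theta_t=\beta(\theta_t)\,dt+a(\theta_t)\,dW_t,$$
with $\beta$ and $a$ bounded and Lipschitz. The laws $R_\vartheta$ have positive densities $f_\vartheta$ with respect to a $\sigma$-finite measure. These densities are $C^3$ in $\vartheta$, and for every $q$,
$$\int\Big(|y|+\sum_{j=1}^3\frac{|\nabla_\vartheta^jf_\vartheta|}{f_\vartheta}\Big)^q\,dR_\vartheta\le C_qe^{C_q|\vartheta|}.$$
Finally, $\Sigma>0$ at every state $\vartheta$.

The state may include volatility factors on which $R_\vartheta$ does not depend. On $\mathcal H=L_0^2(R_\vartheta)$, define $T:\mathbb R^d\to\mathcal H$ and $\iota:\mathbb R^p\to\mathcal H$ by
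$$Tw=(\nabla\log f_\vartheta)^\top a(\vartheta)w,\qquad\iota z=z^\top(\varphi-R_\vartheta\varphi).$$
Then $\sigma=\iota^*T$ and $N=\iota^*\iota>0$. We show in Section 7.1 that
$$P=\iota^*(TT^*)^{1/2}\iota .\tag{4}$$
Here $T^*T$ is the Fisher information in the coordinates of the driving Brownian motion.

Let $\mathcal N_n$ consist of all models
$$Q_t'=(1+\eta_t)R_{\theta_t'},\qquad d\theta_t'=\beta_t'\,dt+a_t'\,dW_t,\qquad\theta_0'=\theta_0,$$
with $\beta',a',\eta$ progressively measurable, possibly on an extension of the latent space, such that:

1. $|\beta'|+|a'|\le1+\sup(|\beta|+|a|)$, and for all $q\ge2$,
$$\|\beta_t'-\beta(\theta_t')\|_q+\|a_t'-a(\theta_t')\|_q\le q\,\varepsilon\log n;$$
2. $\eta_t$ is orthogonal to $1,y,\dots,y^p$ in $L^2(R_{\theta_t'})$, and
$$\sup_y|\eta_t(y)|\le\varepsilon\log n,\qquad\mathbb E\sup_y|\eta_t(y)|\le\varepsilon^2\log n.$$

The first condition permits small changes in the dynamics. The second permits small changes in the shape that leave $m$ intact. All these models satisfy Assumption 1.

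**Theorem 2.** *Under Assumption 3,*
$$\lim_{n\to\infty}\ \inf_{\check\Theta}\ \sup_{\mathcal N_n}\sqrt n\,\mathbb E(\check\Theta-\Theta)^2=\lim_{n\to\infty}\ \sup_{\mathcal N_n}\sqrt n\,\mathbb E(\hat\Theta-\Theta)^2=\mathbb E\int_0^1V(\theta_t)\,dt .$$
*The infimum is over all estimators, including those that know $\beta$, $a$ and $(R_\vartheta)$. In each model, $\Theta$ is that model's own target.*

**Remark 1.** Applying the formula of Bibinger et al. (2014) formally to all features gives the Fisher information bound $8(v^\top\Sigma v)(v^\top Pv)$. This can be an arbitrarily small fraction of $V^0$. The first term of (3) is the average of the two bounds. By Theorem 2 and Proposition 1, no estimator improves on $V^0$ by more than a factor of two, however large the Fisher information.

## 5 A user's guide to the bound

**(1) Liquidity risk with symmetric noise.** Let $Y=X+\sqrt g\,\xi$, where $\xi$ has a fixed smooth symmetric density $f$ with unit variance. Let $\varkappa$ be its kurtosis and $I_{\rm sc}=\int(1+yf'/f)^2f$ its Fisher information for scale. Suppose $[X,g]=0$ and $d[g,g]=\sigma_g^2\,dt$ with $\sigma_g>0$. All matrices in (3) are diagonal, and
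$$V=4g\sigma_g^3\Big(\sqrt{\varkappa-1}+\frac2{\sqrt{I_{\rm sc}}}\Big),\qquad V^0=8g\sigma_g^3\sqrt{\varkappa-1}.$$
For Gaussian noise both equal $8\sqrt2\,g\sigma_g^3$.

**(2) Integrated volatility.** For $p=1$ we have $J=0$ and
$$V=4\sigma^2(\sigma\sqrt g+P),$$
where $\sigma$ now denotes the scalar price volatility. At a model with i.i.d. noise of Fisher information $I_{\rm loc}$ for location, this is $4\sigma^3(\sqrt g+I_{\rm loc}^{-1/2})$. This is the bound when the statistician knows only that the noise is conditionally centered.

**(3) Gaussian noise with moving liquidity.** Again let $p=1$. By (4) and Cauchy–Schwarz, $P=\sigma\sqrt g$ exactly when $y-X$ is an eigenvector of $TT^*$. For conditionally Gaussian noise, this happens exactly when $d[X,g]/dt=0$. Any correlation between price and liquidity therefore gives $V<8\sigma^3\sqrt g$.

## 6 Conclusion

When only the price and the noise variance are assumed to be semimartingales, the efficient variance for aggregate liquidity risk is (3). A recursive estimator attains it. The shape of the noise improves filtering but not control, which limits its value to a factor of two.

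We have assumed continuous $m$, equidistant sampling, conditional independence and moments of all orders. Price jumps and irregular sampling, which Chen and Mykland allow in their tests, are not covered. Our tuning parameters were chosen for the proofs, and we make no claim about finite-sample performance.

## 7 Appendix

### 7.1 Proof of Proposition 1 and of (4)

Simultaneous diagonalization gives
$$z^\top(A\#B)z=\frac2\pi\int_0^\infty\min_{z'}\big\{|z-z'|_A^2+\lambda^2|z'|_B^2\big\}\frac{d\lambda}{\lambda^2}.\tag{5}$$
This formula extends $\#$ to semidefinite matrices by decreasing limits. It shows that
$$P_{r,\delta}:=\mathbf E\{(\boldsymbol\Sigma+\delta I)\#(\mathbf N+\delta I)\}\mathbf E^\top$$
decreases in $r$, and is increasing and concave in $\delta$. Hence $P$ exists and $0\le P\le P_{r,0}\le\Gamma$.

Since $\Gamma N^{-1}\Gamma=\Sigma$,
$$\tfrac14\mathcal V(J)=\operatorname{tr}\{\Gamma(S\Sigma S+J^\top NJ)\}+\operatorname{tr}\{P(\Gamma S+NJ)^\top N^{-1}(\Gamma S+NJ)\}.$$
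Thus $V\ge V^0/2$, with equality if $P=0$. Also $V\le\mathcal V(0)\le V^0$. If $P=\Gamma$, the linear term in (2) vanishes and $V=V^0$.

Formula (2) is invariant under linear changes of the first $p$ coordinates. For $p=2$, take $v=(0,1)^\top$ and $J=j\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $J^\top NJ=j^2\operatorname{adj}(N)$, and minimizing over $j$ gives (3).

Polynomials in $\tanh y$ are dense in $L^2(R_\vartheta)$. Under Assumption 3, the minimum in (5) therefore decreases to
$$\inf_{\phi\in\mathcal H}\{|T^*(\iota z-\phi)|^2+\lambda^2\|\phi\|^2\}.$$
Dominated convergence and the spectral theorem give (4). ∎

### 7.2 Expansion of the estimator

Within a block, index $i$ means time $(kK+i)/n$. Define
$$\boldsymbol\mu_i=\mathbf m_i-\bar{\mathbf m},\qquad\boldsymbol\xi_i=\boldsymbol\varphi(Y_i)-Q_i\boldsymbol\varphi,\qquad\mathbf e_i=\boldsymbol\mu_i-\hat{\boldsymbol\mu}_i,\qquad\hat x_i=S\hat\mu_i-\Psi_i,$$
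and
$$x_i=\hat x_i+Se_i,\qquad\zeta_i=\Lambda\hat x_i-Je_i,\qquad\mathbf D=S\mathbf E\mathbf H+J\mathbf E .$$
Let $\mathcal M$ be the $(\mathcal G_{i/n})$-martingale whose increments in the blocks are
$$2x_{i-1}^\top\int_{i-1}^i\sigma\,dW+2\tau\zeta_{i-1}^\top\xi_i .$$

To describe its variance, consider the stationary solution of
$$d\mathbf e=-\mathbf H\mathbf e\,ds+d\mathbf M-\mathbf H\,d\mathbf B,\qquad d\hat x=-\Lambda\hat x\,ds+\mathbf D(\mathbf e\,ds+d\mathbf B).\tag{6}$$
Here $\mathbf M$ and $\mathbf B$ are independent Brownian motions with covariances $\boldsymbol\Sigma_t$ and $\mathbf N_t$. The gains are computed from $(\boldsymbol\Sigma_t+\delta I,\mathbf N_t+\delta I,S_t)$. Holding these matrices fixed, define
$$c_n(t)=4\,\mathbb E\big(|x|_{\Sigma_t}^2+|\zeta|_{N_t}^2\big),\qquad x=\hat x+Se,\quad\zeta=\Lambda\hat x-Je .$$

**Lemma 2.** *Suppose Assumption 1 holds, and either $r=p$ or Assumption 2 holds. Then*
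$$\hat\Theta^{(r)}-\Theta=\mathcal M+o_*(\varepsilon),\qquad\mathcal M=O_*(\varepsilon).$$
*Under Assumption 2, the sum of conditional variances satisfies*
$$\varepsilon^{-2}\langle\mathcal M\rangle=\int_0^1c_n(t)\,dt+o_*(1).$$

*Proof.* **The state.** The vector $\mathsf s_i=(\mathbf e_i,\hat x_i)$ satisfies
$$\mathsf s_i=(I-\tau\mathsf A)\mathsf s_{i-1}+\omega_i+o_*(\tau\varepsilon),$$
where
$$\mathsf A=\begin{pmatrix}\mathbf H&0\\-\mathbf D&\Lambda\end{pmatrix},\qquad\omega_i=\begin{pmatrix}I\\0\end{pmatrix}\int_{i-1}^i\boldsymbol\sigma\,dW+\tau\begin{pmatrix}-\mathbf H\\\mathbf D\end{pmatrix}\boldsymbol\xi_i .$$
The remainder contains the drift and $\tau(\boldsymbol\rho_i+\Delta_i\mathbf m)$. The $\omega_i$ are martingale differences of order $O_*(\tau)$.

Both $\mathbf H$ and $\Lambda$ are conjugate to positive definite matrices with eigenvalues in $[\delta/2,2/\delta]$. The conjugating matrices have condition number $O(1/\delta)$. Also $|J|\le\delta^{-C}|S|$. Hence, for large $n$,
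$$\|(I-\tau\mathsf A)^i\|\le(1+|S|)\,\delta^{-C}e^{-i\tau\delta/4}.\tag{7}$$
Since $\mathsf s_0=O_*(\varepsilon)$, (7) and Burkholder's inequality give $\mathsf s_i=O_*(\varepsilon)$. In particular $\mathcal M=O_*(\varepsilon)$.

Deleting the remainder in the recursion changes $\mathsf s_i$ by $o_*(\varepsilon)$. Summing the recursion without the remainder gives $\tau\mathsf A\sum_{i<K}\mathsf s_i=O_*(h^{1/2})$. Since $h^{1/2}/(K\tau)\asymp n^{-1/3}$,
$$K^{-1}\sum_{i<K}\mathsf s_i=o_*(\varepsilon).\tag{8}$$

**Boundary terms.** Put $\check e_i=\check z_i-\mu_i$. Then $\hat\Theta_k$ equals the right side of (1) plus
$$\big[2x^\top\check e+\check e^\top S\check e\big]_0^K .$$
We have $\check e=O_*(\varepsilon)$, with conditional mean $O_*(\tau)$ given the past. The windows used at different block boundaries are disjoint. So the linear terms sum to $O_*(h^{-1/2}\tau+h^{-1}\varepsilon\tau)$.

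The error $\check e$ at the end of one block is the error at the start of the next. The matrix $S$ changes by $O_*(h^{1/2})$ between blocks. Summation by parts therefore bounds the quadratic terms by $O_*(h^{-1/2}\tau)$. All these bounds are $O_*(n^{-1/3})$.

**Quadratic variation.** The first term on the right of (1), summed over blocks, equals
$$\sum_k\int_{kh}^{(k+1)h}\operatorname{tr}\{S(\bar m)\Sigma_t\}\,dt+O_*(\tau),\qquad S(m):=\nabla\psi(m)\nabla\psi(m)^\top .$$
With $t_-=(k-1)h$, Taylor's formula gives
$$\operatorname{tr}\{(S(\bar m)-S(m_t))\Sigma_t\}=\operatorname{tr}\{DS(m_{t_-})[\bar m-m_t]\,\Sigma_{t_-}\}+O_*(h).$$
The leading term is $O_*(h^{1/2})$, and its conditional mean given $\mathcal G_{t_-}$ is $O_*(h)$. Sum over even and odd blocks separately. The total error is $O_*(h)$, as is the contribution of the omitted ends of $[0,1]$.

**Other terms.** In $\sum x_{i-1}^\top\int b\,dt$, freeze $b$ on each block and use (8). The result is $o_*(\varepsilon)$. Also
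$$\gamma_i-J\mu_i=\zeta_{i-1}-J\Delta_im,\qquad\tau\sum(J\Delta_im)^\top\xi_i=O_*(\tau).$$
This proves the expansion.

**Pilot estimates.** Now impose Assumption 2. Before truncation and the addition of $\delta I$, the pilot matrices equal $\mathbf N_{kh}+o_*(1)$ and $\boldsymbol\Sigma_{kh}+o_*(1)$. For the first, this is the moment bound for sums of martingale differences.

For the second, a difference of adjacent window means equals $\boldsymbol\sigma_{t_-}\int\phi\,dW+o_*(\sqrt{l'/n})$. Here $\phi$ is a discrete tent function with
$$\int\phi^2=\frac{2l'}{3n}\big(1+O(1/l')\big).$$
There are about $n^{1/12}$ such integrals, and they form a one-dependent Gaussian sequence. This gives the claim. By Markov's inequality and $r^\kappa=o(\sqrt{\log n})$, the indicator of truncation is $o_*(1)$.

**Conditional variance.** Use the recursion without its remainder, and sum the increments of $\mathsf s_i\mathsf s_i^\top$. After division by $h$, the endpoint terms are $O_*(n^{-1/6})$ and the martingale cross terms are $O_*(n^{-1/12})$. Consequently $\mathsf X=(K\tau)^{-1}\sum_{i<K}\mathsf s_i\mathsf s_i^\top$ satisfies
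$$\mathsf A\mathsf X+\mathsf X\mathsf A^\top=\begin{pmatrix}I\\0\end{pmatrix}\boldsymbol\Sigma_{kh}\begin{pmatrix}I\\0\end{pmatrix}^{\!\top}+\begin{pmatrix}-\mathbf H\\\mathbf D\end{pmatrix}\mathbf N_{kh}\begin{pmatrix}-\mathbf H\\\mathbf D\end{pmatrix}^{\!\top}+o_*(1).$$
This is the Lyapunov equation of (6). Its inverse has norm $O_*(1)$, by (7).

The gains and the Lyapunov solution are locally Lipschitz in the input matrices. The Lipschitz constants are polynomial in $1/\delta$ and in the norms of the inputs. We may therefore replace the pilots by their true values plus $\delta I$, at a cost of $o_*(1)$. Finally,
$$\varepsilon^{-2}\langle\mathcal M\rangle=\sum_k\frac{4h}{K\tau}\sum_{i<K}\big(|x_i|_{\Sigma_{kh}}^2+|\zeta_i|_{N_{kh}}^2\big)+o_*(1),$$
which completes the proof. ∎

**Lemma 3.** *In a fixed model, $c_n(t)\to V_t$ wherever $\Sigma_t,N_t>0$, with $V_t^0$ as the limit if $r=p$. Moreover, $c_n(t)$ is bounded by a fixed polynomial in $|\Sigma_t|$, $|N_t|$ and $|S_t|$.*

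*Proof.* First add $\delta I$ to both driving covariances in (6) and to both weights in the cost. In this paragraph, all matrices denote these enlarged versions.

The identities $\mathbf H\mathbf N=\mathbf P$ and $\mathbf P\mathbf N^{-1}\mathbf P=\boldsymbol\Sigma$ show that the stationary covariances are
$$\operatorname{Var}\mathbf e=\mathbf P,\qquad\operatorname{Cov}(\hat x,\mathbf e)=0,\qquad\operatorname{Var}\hat x=X,$$
where
$$\Lambda X+X\Lambda^\top=\mathbf D\mathbf N\mathbf D^\top=S\Sigma S+JNJ^\top+SPJ^\top+JPS .$$
Since $\Lambda^\top N\Lambda=\Sigma$, the contribution of $\hat x$ to the cost is
$$8\operatorname{tr}(\Sigma X)=4\operatorname{tr}(\Gamma\mathbf D\mathbf N\mathbf D^\top).$$
The contribution of $e$ is $4\operatorname{tr}\{P(S\Sigma S+J^\top NJ)\}$. The total is thus the minimum in (2) for the enlarged matrices. It converges to $V_t$, and it is at most the enlarged $V^0$.

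The enlarged system is the sum of (6) and an independent system driven by covariances $\delta I,\delta I$. This proves the domination. It remains to show that the second system is negligible.

Differentiating the Riccati equation in $\delta$ gives
$$\mathbf H\,\partial_\delta\mathbf P+\partial_\delta\mathbf P\,\mathbf H^\top=I+\mathbf H\mathbf H^\top .$$
So in the second system, by concavity,
$$\operatorname{Var}e=\delta\,\partial_\delta P_{r,\delta}\le P_{r,\delta}-P_{r,0}\longrightarrow0 .$$
In that system $x$ satisfies
$$dx=-\Lambda x\,ds+(\Lambda S+J)e\,ds+S\,dM+J\,dB .$$
The matrices $\Lambda$ and $J$ converge, and the limit of $\Lambda$ has positive eigenvalues. All the inputs tend to zero. Hence $x$ and $\zeta$ tend to zero in $L^2$. ∎

### 7.3 Proof of Theorem 1

Lemma 2 with $r=p$ gives $\hat\Theta^{(p)}-\Theta=O_*(\varepsilon)$, which proves (a).

Under Assumption 2, also $\hat\Theta^{(r_n)}-\Theta=O_*(\varepsilon)$. The projection then acts on an event whose indicator is $o_*(1)$, so
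$$\hat\Theta-\Theta=\mathcal M+o_*(\varepsilon).\tag{9}$$
Lemmas 2 and 3 give $\varepsilon^{-2}\langle\mathcal M\rangle\to\int V_t\,dt$ in $L^1$. The mean square error claim follows. The pilot bounds and the first part of the proof of Lemma 3 give the consistency of $\hat V$.

For stable convergence we use McLeish's (1974) product. Let $U_i=\Delta_i\mathcal M/\varepsilon=O_*(\tau)$. Stop these increments just before the sum of their conditional variances exceeds a constant $C$. For real $\lambda$, put
$$\mathcal E_j=\prod_{i\le j}(1+\mathrm i\lambda U_i).$$
This martingale satisfies $\mathbb E|\mathcal E_j|^2\le e^{\lambda^2C}$. On $\{\int V<C\}$,
$$\mathcal E_n=\exp\Big(\mathrm i\lambda\mathcal M/\varepsilon+\frac{\lambda^2}2\int V\Big)+o_{\mathbb P}(1).$$
It therefore suffices to show that $\mathbb E\,\Xi(\mathcal E_n-1)\to0$ for every $\Xi\in L^2(\mathcal F_1^{(0)})$.

Let $\upsilon$ be the integrand against $W$ in the Kunita–Watanabe decomposition of $\Xi$. By density we may take $\upsilon$ to be a bounded step process. The terms containing $\xi_i$ are conditionally centered, so
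$$\mathbb E\,\Xi(\mathcal E_n-1)=\frac{2\mathrm i\lambda}\varepsilon\,\mathbb E\int\mathcal E\,1_{\{\text{not stopped}\}}\,x^\top\sigma_t\upsilon_t\,dt,$$
where the discrete processes are evaluated at the preceding grid point.

By Doob's inequality, the squared oscillations of $\mathcal E1_{\{\text{not stopped}\}}$ over the blocks have a sum with bounded expectation. We may thus freeze this factor, $\sigma$ and $\upsilon$ on each block, with an error $O(h^{1/2}(\log n)^A)$. The frozen expression tends to zero by (8). Letting $C\to\infty$ proves (b). The proof of (c) is the same. ∎

### 7.4 Proof of Theorem 2: the upper bound

Assumption 3 permits three differentiations of $R_\vartheta\boldsymbol\varphi$ under the integral sign. The additional features are bounded by one, so their derivative bounds do not depend on the feature index.

For models in $\mathcal N_n$, Gronwall's inequality gives $\theta_t'-\theta_t=O_*(\varepsilon)$. Both processes have exponential moments of all orders. Take $\mathbf m_t=R_{\theta_t'}\boldsymbol\varphi$ and $\boldsymbol\rho_t=R_{\theta_t'}(\eta_t\boldsymbol\varphi)$. Then $\rho=0$, and interpolation gives $\boldsymbol\rho=o_*(\varepsilon)$.

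Assumptions 1 and 2 thus hold uniformly over $\mathcal N_n$. Moreover, $(\boldsymbol\Sigma_t,\mathbf N_t,S_t)$ differs by $O_*(\varepsilon)$ from its value in the central model. The Lipschitz bounds in Lemma 2 show that $c_n(t)$ differs from its central value by $o_*(1)$. Now apply (9) and Lemma 3. ∎

### 7.5 Proof of Theorem 2: the lower bound

#### 7.5.1 The limiting experiment

Fix $L>0$. A *tilt* is a finite sum of terms
$$1_{(s_1,s_2]}(s)\,\phi(w_{s_0})\,\chi(\vartheta,y),\qquad0\le s_0\le s_1<s_2\le L .$$
Here $w$ is a path in $\mathbb R^d$ and $\phi\in C_b^1$. The function $\chi$ is bounded, has a bounded continuous $\vartheta$-gradient, and is orthogonal to $(1,\varphi)$ in $L^2(R_\vartheta)$ for every $\vartheta$.

At each fixed $\vartheta$, these functions $\chi$ are dense in $\mathcal P^\perp\subset\mathcal H$, where $\mathcal P=\operatorname{ran}\iota$. To see this, choose a bounded truncation $\tilde\varphi$ of $(1,\varphi)$ for which $\mathsf M_{\vartheta'}=R_{\vartheta'}[(1,\varphi)\tilde\varphi^\top]$ is invertible near $\vartheta$. For bounded $\chi_0$, take
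$$\chi_0-\tilde\varphi^\top\mathsf M_{\vartheta'}^{-1}R_{\vartheta'}[(1,\varphi)\chi_0]$$
and multiply by a smooth cutoff in $\vartheta'$.

A *direction* consists of a smooth symmetric $d\times d$ matrix function $G$ on $[0,L]$, finitely many tilts $\eta^j$, and real numbers $\alpha_j$.

Fix $\vartheta$. Let $w$ be a Brownian motion and $B$ an independent cylindrical Brownian motion on $\mathcal H$. Consider the observation
$$\mathcal Y=(w_L^u,y),\qquad w_s^u=\int_0^s(I+uG)\,dw,\qquad dy_s=Tw_s^u\,ds+dB_s .$$
Let $U_G$ be its score at $u=0$. At $u=0$, define
$$\mathcal L[\eta]=\exp\Big(\int\langle\eta,dB\rangle-\frac12\int\|\eta\|^2\Big),\qquad U=U_G+\sum_j\alpha_j\,\mathbb E\big(\mathcal L[\eta^j]-1\mid\mathcal Y\big).$$
Finally, put
$$\mathcal I(\vartheta)=\mathbb EU^2,\qquad\dot\Theta(\vartheta)=2\int_0^L\operatorname{tr}(\sigma^\top S\sigma G_s)\,ds,\qquad V_L(\vartheta)=\sup_{\text{directions}}(2\dot\Theta-\mathcal I)(\vartheta).$$

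**Lemma 4.** *For every $\vartheta$, $\liminf_{L\to\infty}V_L(\vartheta)/L\ge V(\vartheta)$.*

*Proof.* We may assume $V_L<\infty$. The pairs $(\dot\Theta,U)$ form a linear space, so $\dot\Theta^2\le V_L\,\mathbb EU^2$.

Let $\mathcal H_0=\mathcal P+\operatorname{ran}T$, a finite-dimensional space. Let $\Pi$ be the projection onto $\mathcal H_0\cap\mathcal P^\perp$. Take first and second differences of $\lambda\mapsto\mathcal L[\lambda\eta]$ at zero, and use density. This shows that the closure of the scores with $G=0$ contains $\mathbb E(U'\mid\mathcal Y)$ in the following cases:

- (i) $U'=\int\langle\eta,dB\rangle$, where $\eta_s=1_{(s_1,s_2]}(s)\,(z^\top w_{s_0})\chi$ and $\chi\in\operatorname{ran}\Pi$;
- (ii) $U'=(\int\langle\eta,dB\rangle)^2-\int\|\eta\|^2$, where $\eta$ is deterministic with values in $\operatorname{ran}\Pi$.

From now on retain only the $\mathcal H_0$ component of $y$; the other component is independent noise. The variables just obtained, and all the $U_G$, belong to the second Wiener chaos of $\mathcal Y$. By Riesz's theorem, that chaos contains a variable $\Phi$ with
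$$\mathbb E\Phi^2\le V_L,\qquad\mathbb E\Phi U_G=\dot\Theta,\qquad\mathbb E\Phi U'=0\ \text{ in (i) and (ii)}.\tag{10}$$

**The form of $\Phi$.** The covariance of $(dy,w_L)$ is bounded and boundedly invertible on $L^2([0,L];\mathcal H_0)\oplus\mathbb R^d$. Hence, for square-integrable deterministic kernels $\mathsf K$ and $\mathsf k$,
$$\Phi=\int_0^L\langle\tilde\gamma_s,dy_s\rangle+w_L^\top\int_0^L\mathsf k_s^*\,dy_s+w_L^\top\mathsf Dw_L+\text{const},\qquad\tilde\gamma_s=\int_0^s\mathsf K(s,t)\,dy_t .$$
Conditioning on $(w,B)$ up to time $s$ gives
$$\int_0^s\langle\tilde\gamma,dy\rangle+\tilde\Psi_s^\top w_s+\tfrac12w_s^\top C_sw_s+\text{a deterministic function of }s .$$
Here $C_s$ is deterministic and symmetric, and $\tilde\Psi_0=0$. With $A_s^*=\mathsf k_s^*+\int_s^LT^*\mathsf K(t,s)\,dt$, direct differentiation gives
$$d\tilde\Psi=A^*dy-T^*\tilde\gamma\,ds,\qquad\dot C=-(A^*T+T^*A).$$
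Itô's formula yields
$$\Phi=\int_0^L\langle\tilde\gamma+Aw,dB\rangle+\int_0^L(\tilde\Psi+Cw)^\top dw .\tag{11}$$

**The constraints.** Under the parameter $u$, the same Itô calculation gives
$$\mathbb E_u\Phi=\frac12\int\operatorname{tr}\{C((I+uG)^2-I)\}\,ds .$$
Differentiate at zero and use (10). Since $G$ is arbitrary, $C\equiv2\sigma^\top S\sigma$. Consequently $T^*A_s$ is antisymmetric for almost every $s$.

Orthogonality to (i), together with (11), gives for almost every $s$ and all $s_0<s$
$$\Pi\Big(\int_0^s\mathsf K(s,t)T\,(t\wedge s_0)\,dt+s_0A_s\Big)=0 .$$
Differentiating in $s_0$ shows that $\Pi\mathsf KT=0$ and $\Pi A=0$. Orthogonality to (ii) gives $\Pi\mathsf K\Pi=0$ by polarization. Because $\sigma=\iota^*T$ is onto, $\mathcal H_0=\operatorname{ran}T+\operatorname{ran}\Pi$. Therefore $\Pi\mathsf K=0$.

Thus $\tilde\gamma$ and $A$ take values in $\mathcal P$. Write $\tilde\gamma=2\iota\gamma$. Since $T^*A$ is antisymmetric and $\sigma^\top$ is injective, $A_s=-2\iota J_s\sigma$ for a deterministic antisymmetric $J_s$. Put
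$$\mu=\sigma w,\qquad z=\iota^*y,\qquad d\Psi=\gamma\,ds-J\,dz,\qquad\Psi_0=0 .$$
Then $\tilde\Psi=-2\sigma^\top\Psi$, and (11) gives
$$\mathbb E\Phi^2=4\,\mathbb E\int_0^L\big(|S\mu-\Psi|_\Sigma^2+|\gamma-J\mu|_N^2\big)\,ds .\tag{12}$$
Both $\gamma$ and $\Psi$ are adapted to $y$. This is the control problem suggested by Lemma 1.

**Separation.** Let $\hat\mu$ be the Kalman–Bucy filter of $\mu$ given $y$, and put $\mathsf R=(T^*T)^{1/2}$. Its error covariance and its quadratic variation rate are
$$P_{(s)}=\sigma\mathsf R^{-1}\tanh(s\mathsf R)\sigma^\top,\qquad\Sigma_{(s)}=\sigma\tanh^2(s\mathsf R)\sigma^\top .$$
Since $\sigma$ vanishes on $\ker\mathsf R$, these converge to $P$ and $\Sigma$ as $s\to\infty$, by (4).

By orthogonality, the filtering error contributes $4\int\operatorname{tr}\{P_{(s)}(S\Sigma S+J^\top NJ)\}\,ds$ to (12). What remains is the cost of $\hat x=S\hat\mu-\Psi$ and $\hat\zeta=\gamma-J\hat\mu$. We have $\hat x_0=0$ and $d\hat x=-\hat\zeta\,ds+d(\text{martingale})$, where the martingale has covariance rate
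$$O_s=S\Sigma_{(s)}S+JNJ^\top+SP_{(s)}J^\top+JP_{(s)}S .$$
Let $\mathsf C=(N^{-1/2}\Sigma N^{-1/2})^{1/2}$ and
$$X_s=N^{1/2}\mathsf C\tanh\big((L-s)\mathsf C\big)N^{1/2}.$$
Then $-\dot X=\Sigma-XN^{-1}X$ and $X_L=0$. Itô's formula for $\hat x^\top X\hat x$ gives
$$\mathbb E\int_0^L\big(|\hat x|_\Sigma^2+|\hat\zeta|_N^2\big)\,ds=\mathbb E\int_0^L|\hat\zeta-N^{-1}X\hat x|_N^2\,ds+\int_0^L\operatorname{tr}(X_sO_s)\,ds .$$
Consequently
$$V_L\ge4\int_0^L\min_{J^\top=-J}\Big[\operatorname{tr}\{P_{(s)}(S\Sigma S+J^\top NJ)\}+\operatorname{tr}(X_sO_s)\Big]\,ds .$$
The integrand is nonnegative. As $s$ and $L-s$ tend to infinity, $X_s\to\Gamma$, and the quadratic in brackets converges to the coercive quadratic $\mathcal V(J)/4$. The lemma follows. ∎

#### 7.5.2 The alternatives on one block

Fix $c>0$ and a direction, and let $|u|\le c\varepsilon$. Consider a time block of length $L\tau$ that starts at time $t_0$ in state $\vartheta$. Put $w_s=(W_{t_0+s\tau}-W_{t_0})/\varepsilon$ and
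$$\theta'_{t_0+s\tau}=\vartheta+s\tau\beta(\vartheta)+\varepsilon a(\vartheta)w_s^u,\qquad0\le s\le L .\tag{13}$$
At the start of the block, draw a regime independently of $W$. Regime $j\ge1$ has probability
$$\pi_j=(1+c\max_i|\alpha_i|)\,\varepsilon+u\alpha_j,$$
and regime $0$ has the remaining probability $\pi_0$. In regime $0$ set $\eta=0$. In regime $j$ set $\eta=\varepsilon\eta^j$, evaluated at $(s,w^u,\theta',y)$.

Reveal $w_L^u$ in addition to the observations in the block. Let $\mathcal I_n(\vartheta,u)$ be the Fisher information for $u$ in these data.

**Lemma 5.** *The function $\mathcal I$ is continuous. Moreover, $\limsup_n\sup(\mathcal I_n(\vartheta,u)-\mathcal I(\vartheta))\le0$, where the supremum is over $\vartheta$ in a compact set, $|u|\le c\varepsilon$, and the position of the sampling grid in the block.*

*Proof.* Take $\vartheta_n\to\vartheta$, and any admissible $u_n$ and grid positions. Put $\Omega_u(s)=\int_0^s(I+uG)^2$. Given its endpoint, the path $w^u$ can be represented as
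$$w_s^u=\tilde w_s^u+\Omega_u(s)\Omega_u(L)^{-1}(w_L^u-\tilde w_L^u),$$
where $\tilde w^u=\int(I+uG)\,d\tilde w$ and $\tilde w$ is an independent Brownian motion.

In each regime, the density of $(w_L^u,\tilde w,Y)$ is continuously differentiable in $u$. In regime $0$, its score is the Gaussian score of $w_L^u$ plus
$$\varepsilon\sum_i\nabla\log f_{\theta_i'}(Y_i)^\top a(\vartheta_n)\,\partial_uw_{s_i}^u,\tag{14}$$
where $s_i$ are the scaled observation times. There are $O(\varepsilon^{-2})$ conditionally independent centered terms. So the score is bounded in $L^4$. The same holds in the other regimes, because the tilts have bounded derivatives.

Let $\mathsf q^j$ be the density of the observed data in regime $j$, and $\mathsf q=\sum_j\pi_j\mathsf q^j$. Then
$$\partial_u\mathsf q=\pi_0\,\partial_u\mathsf q^0+\sum_{j\ge1}\alpha_j(\mathsf q^j-\mathsf q^0)+\sum_{j\ge1}\pi_j\,\partial_u\mathsf q^j .$$
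Since $\mathsf q\ge\pi_j\mathsf q^j$, the last sum has squared norm $O(\varepsilon)$ in $L^2(1/\mathsf q)$. Since $\mathsf q\ge\pi_0\mathsf q^0$ and $\pi_0\to1$,
$$\mathcal I_n\le\mathcal I_n'+o(1),\qquad\mathcal I_n':=\mathbb E_0\big[\mathbb E_0(U_n\mid w_L^u,Y)^2\big].$$
Here $\mathbb E_0$ refers to regime $0$, and $U_n$ is its complete-data score plus
$$\sum_j\alpha_j\Big\{\prod_i\big(1+\varepsilon\eta^j_i(Y_i)\big)-1\Big\}.$$
Each factor in the product has conditional fourth moment $1+O(\varepsilon^2)$. Thus $U_n$ is bounded in $L^4$.

We show that $\mathcal I_n'\to\mathcal I(\vartheta)$. Use the reference law under which the $Y_i$ are i.i.d. $R_{\vartheta_n}$ and independent of $(w_L^u,\tilde w)$. Let
$$\mathcal L_n=\prod_if_{\theta_i'}(Y_i)/f_{\vartheta_n}(Y_i).$$
The family $(R_\vartheta)$ is continuously differentiable in quadratic mean. Apply local asymptotic normality and the asymptotic linearity of the score (Bickel et al., 1993, Section 2.1), conditionally on the path. Under the reference law, with $y$ a cylindrical Brownian motion, they give the following joint limits:

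- $\log\mathcal L_n$ converges to $\int\langle Tw,dy\rangle-\frac12\int\|Tw\|^2$;
- (14) converges to $\int\langle T\partial_uw^u|_{u=0},\,dy-Tw\,ds\rangle$;
- the $j$-th product converges to $\mathcal L[\eta^j]$, with $dB=dy-Tw\,ds$.

The convergence also holds jointly for finitely many independent copies of $\tilde w$, with the same $Y$ and endpoint.

The limit of $\mathcal L_n$ has mean one, so $\mathcal L_n$ is uniformly integrable. The $L^4$ bound then makes $\mathcal L_nU_n$ uniformly integrable too. Averages over a large fixed number of copies of $\tilde w$ therefore approximate the integrals over $\tilde w$ in $L^1$, uniformly in $n$. It follows that
$$\big(\mathbb E_{\tilde w}\mathcal L_n,\ \mathbb E_{\tilde w}(\mathcal L_nU_n)\big)$$
converges in law to its Gaussian counterpart. The first coordinate is the likelihood ratio of the observed data, and the quotient is $\mathbb E_0(U_n\mid w_L^u,Y)$. By Le Cam's third lemma, this quotient converges in law to $U$ in regime $0$. The $L^4$ bound gives convergence of second moments.

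We have shown that $\mathcal I_n'\to\mathcal I(\vartheta)$ along every sequence $\vartheta_n\to\vartheta$. This implies that $\mathcal I$ is continuous and that the convergence is uniform on compact sets. ∎

#### 7.5.3 Combining the blocks

The function $V_L$ is a supremum of continuous functions. By Lindelöf's theorem, it is the supremum over a countable list of directions. Take a finite part of this list, including the zero direction, and an open ball in the state space. Define
$$F=1_{\text{ball}}\cdot\max(2\dot\Theta-\mathcal I),$$
with the maximum over the finite list. Then $F$ is nonnegative and lower semicontinuous.

Divide time into blocks of length $L\tau$, extending the last block past time $1$ if necessary. Starting at $\theta_0$, apply (13) successively. In a block that starts at $\vartheta_k$, use the first maximizing direction if $\vartheta_k$ is in the ball, and the zero direction otherwise.

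For large $n$, all these models belong to $\mathcal N_n$. Indeed, the coefficient errors have $L^q$ norm at most $C\sqrt q\,\varepsilon$. The tilt is bounded by $C\varepsilon$ and is present with probability $O(\varepsilon)$.

Reveal every endpoint $w_L^u$. Each $\vartheta_k$ is then a function of the enlarged data that does not involve $u$. The likelihood factors over the blocks, and the block scores are martingale differences. Define
$$\tilde\Theta(u)=\tau\sum_k\int_0^L\operatorname{tr}\big\{(\sigma^\top S\sigma)(\vartheta_k)\,(I+uG_s^k)^2\big\}\,ds,$$
where $G^k$ is the matrix function used in block $k$.

We have $\|\Theta-\tilde\Theta(u)\|_2=O(\tau)$. To see this, expand the integrand of $\Theta$ around $\vartheta_k$. The linear term is $O(\varepsilon)$ with conditional mean $O(\tau)$, and the remainder is $O(\tau)$. The last block also contributes $O(\tau)$.

Give $u$ the prior density $(c\varepsilon)^{-1}\cos^2(\pi u/(2c\varepsilon))$ on $[-c\varepsilon,c\varepsilon]$. Its Fisher information is $\pi^2/(c^2\tau)$. Let $\dot\ell$ be the $u$-derivative of the joint log-density of $u$ and the enlarged data. For any estimator with finite Bayes risk, integration by parts gives
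$$\mathbb E\big[(\check\Theta-\tilde\Theta)\dot\ell\big]=\mathbb E\,\partial_u\tilde\Theta .$$
Expanding $\mathbb E(\check\Theta-\tilde\Theta-\tau\dot\ell)^2\ge0$ and using Lemma 5, we get
$$\sqrt n\,\mathbb E(\check\Theta-\tilde\Theta)^2\ge2\,\mathbb E\,\partial_u\tilde\Theta-\tau\,\mathbb E\dot\ell^2\ge\tau\sum_k\mathbb EF(\vartheta_k)-\frac{\pi^2}{c^2}-o(1).$$
Since $\theta'-\theta=O_*(\varepsilon)$, Fatou's lemma yields
$$\liminf_n\ \inf_{\check\Theta}\ \sup_{\mathcal N_n}\sqrt n\,\mathbb E(\check\Theta-\Theta)^2\ge\frac1L\,\mathbb E\int_0^1F(\theta_t)\,dt-\frac{\pi^2}{c^2}.$$
Let $c\to\infty$. Next enlarge the list and the ball, so that $F\uparrow V_L$. Finally let $L\to\infty$, using Lemma 4 and Fatou's lemma again. The right side becomes at least $\mathbb E\int_0^1V(\theta_t)\,dt$. Together with Section 7.4, this proves Theorem 2. ∎
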